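# The Cost of Two-Sided Error Bounds for Strongly Monotone Vector Variational Inequalities with an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a gap function can measure the distance to the solution set of a vector variational inequality with $p$ criteria on a known closed convex set in $\mathbb R^n$. The mappings are strongly monotone and Lipschitz with condition number $\kappa>1$, and cost means the worst-case number of their evaluations. One evaluation determines the distance within the factor $\kappa+\sqrt{\kappa^2-1}$. We prove that every smaller factor $\rho>1$ costs $2^{\Theta(n)}$ evaluations on the worst convex sets, already for two criteria and even with randomization. On the whole space, we construct a hierarchy of better gap functions and prove a matching lower bound: for $2\sqrt\kappa\le\rho\le\kappa/60$, the dimension-free cost of the factor $\rho$ is $p^{\Theta(\kappa^2/\rho^2)}$ as $p\to\infty$. As an application, we find the best guarantee on the root mean square error of approximate expected residual minimizers, among deterministic two-sided residuals of subexponential cost.

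## 1. Introduction

A gap function for a vector variational inequality (VVI) is a nonnegative function that vanishes exactly on the solution set $S$. Ma, Huang, Wu, and O'Regan [1] built one by minimizing Fukushima's regularized gap function [2] over all scalarizations. They then used its expectation as the objective for a stochastic VVI, following the expected residual minimization (ERM) method of Chen and Fukushima [3]. Both uses rely on the gap function as a substitute for $\operatorname{dist}(x,S)$, so one would like to know how good such a substitute can be.

For strongly monotone scalar problems, residual error bounds go back to Pang [4]; see also [5]. Error bounds for particular gap functions of VVIs are given in [6, 7], and for merit functions of multiobjective problems in [8]. Roy, So, and Ma [9] compute stationary points of a preference function on a Pareto set and survey the difficulty of the global problem. These error bounds concern specific functions. They leave open whether a different function, allowed many more evaluations of the data, could do better.

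We answer this question for strongly monotone Lipschitz mappings with condition number $\kappa$. Put
$$\rho_*:=\kappa+\sqrt{\kappa^2-1}.$$
A residual formed from the projections used in [1] gives the distance within the factor $\rho_*$ from one evaluation. Our main theorem says that, on general convex sets, *subexponentially many evaluations are no better than one*: with two or more criteria, every factor below $\rho_*$ requires a number of evaluations exponential in $n$. This separates vector from scalar problems, since for one criterion every factor above $1$ has a cost independent of $n$. For gradient mappings, that is, for constrained multiobjective optimization, the exact threshold is $\kappa$.

Without constraints, further evaluations do help, and we determine how much. The gap function of [1] yields the factor $\kappa$. We construct gap functions with any factor $\rho>\sqrt\kappa$ at a cost polynomial in $p$, and show that the degree of the polynomial must be of order $\kappa^2/\rho^2$ when $2\sqrt\kappa\le\rho\le\kappa/60$. Below $\kappa/\sqrt{\kappa+2}$ the cost is exponential in $p$.

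We count only evaluations of the mappings, as in the oracle model of Nemirovski and Yudin [10]. Other computation is free. This strengthens the lower bounds, but our upper bounds on general convex sets are not statements about running time. The hard instances are nonlinear, as they must be, because $n+1$ evaluations identify affine data.

Several ingredients have precedents. Hiding a modification behind a random direction is classical for convex bodies [11]. Parametric programs with exponentially complicated solution paths appear in [12]. Our algorithm combines a standard regret bound [13] with a branching step similar to core-set enumeration [14]. Bounds of order $\sqrt\kappa$ for the location of the minimizer of a sum are proved in [15].

Section 2 sets up the model and three tools. Section 3 treats general convex sets, Section 4 the whole space, and Section 5 the stochastic problem.

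## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\Pi_C$ for the projection onto a closed convex set $C$, and $B$ for the unit simplex of $\mathbb R^p$. Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $F_1,\dots,F_p:\mathbb R^n\to\mathbb R^n$. The VVI asks for $x\in K$ such that no $y\in K$ satisfies $\langle F_j(x),y-x\rangle<0$ for all $j$. Fix $\kappa>1$.

**Definition 1.** A mapping $G:\mathbb R^n\to\mathbb R^n$ is *admissible* if, for all $y,z$,
$$\langle G(y)-G(z),y-z\rangle\ge|y-z|^2,\qquad |G(y)-G(z)|\le\kappa|y-z|. \tag{1}$$

All $F_j$ are assumed admissible. Multiplying them by a common positive number does not change $S$, so this covers $\mu$-strongly monotone, $L$-Lipschitz mappings with $L/\mu=\kappa$.

For $\xi\in\mathbb R^p$, put $F_\xi=\sum_j\xi_jF_j$. If $\xi\in B$, the scalar variational inequality for $F_\xi$ on $K$ has a unique solution $x_\xi$, which is continuous in $\xi$. It is the fixed point of
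$$y\mapsto\Pi_K\big(y-\kappa^{-2}F_\xi(y)\big), \tag{2}$$
a contraction with constant $\sqrt{1-\kappa^{-2}}$ (see [5]). By [1, Lemma 7], $S=\{x_\xi:\xi\in B\}$. We put $d(x)=\operatorname{dist}(x,S)$.

**Definition 2.** A *$\rho$-estimator* is an algorithm that is given $\kappa$, $p$, $K$, and $x\in K$. It chooses points $z\in\mathbb R^n$ adaptively, receives $(F_1(z),\dots,F_p(z))$ for each, and returns a number $D(x)$ with
$$d(x)\le D(x)\le\rho\,d(x). \tag{3}$$
A randomized estimator must satisfy (3) with probability at least $2/3$ on every instance. The *cost* is the largest number of points used.

A deterministic estimator defines a gap function. Conversely, a gap function $g$ with known bounds $c_1g^a\le d\le c_2g^a$ gives an estimator with factor $c_2/c_1$. For $p=1$, iterating (2) gives every factor $\rho>1$ at a cost independent of $n$.

Let $N(n,p,\rho)$ be the least cost that suffices for every $K\subset\mathbb R^n$. Let $N_0(p,\rho)$ be the least cost that suffices for $K=\mathbb R^n$ and every $n$. Randomization is allowed in both, although all our upper bounds are deterministic. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\rho$.

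The first lemma is the classical residual bound [4, 5] with explicit constants. Put
$$H_\xi(x)=\Pi_K\big(x-\kappa^{-1}F_\xi(x)\big),\qquad R(x)=\min_{\xi\in B}|x-H_\xi(x)|,\qquad \sigma=\Big(1+\sqrt{1-\kappa^{-2}}\Big)^{1/2}.$$

**Lemma 3.** *For all $x\in\mathbb R^n$, one has $d(x)\le\kappa\sigma R(x)\le\rho_*d(x)$.*

*Proof.* Translate so that $x=0$. Fix $\xi\in B$, and put $z=x_\xi$, $h=H_\xi(0)$, $g=F_\xi(0)/\kappa$, and $e=F_\xi(z)/\kappa-g$. Adding $\langle g+h,z-h\rangle\ge0$ and $\langle g+e,h-z\rangle\ge0$ gives $\langle h-e,h-z\rangle\le0$, that is, $|2h-(z+e)|\le|z-e|$.

If $z=0$, then $h=0$. Otherwise, with $A=(|z+e|+|z-e|)/2$, we get $\langle z,e\rangle/A\le|h|\le A$. Since $|e|\le|z|$ and $\langle z,e\rangle\ge|z|^2/\kappa$,
$$2A^2=|z|^2+|e|^2+\sqrt{(|z|^2+|e|^2)^2-4\langle z,e\rangle^2}\le2\sigma^2|z|^2 .$$
Thus $|z|/(\kappa\sigma)\le|h|\le\sigma|z|$. Minimize over $\xi$ and use $\kappa\sigma^2=\rho_*$. □

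**Lemma 4.** *Fix $K$ and $x$. Let $F^0$ be an instance, and let $F^w$ be a random instance from a finite family, with distances $d^0$ and $d^w$. Suppose that $d^0(x)>\rho\,d^w(x)$ for all $w$ and that $\mathbb P\{F^w(z)\ne F^0(z)\}\le\pi$ for every $z$. Then every $\rho$-estimator has cost at least $1/(3\pi)$.*

*Proof.* Let the cost be $N$. For each fixed random seed, the runs on $F^0$ and $F^w$ coincide with probability at least $1-N\pi$. The event $D(x)\ge d^0(x)$ has probability at least $2/3$ on $F^0$ and at most $1/3$ on each $F^w$. Hence $N\pi\ge1/3$. □

We often take $w$ uniform in $W_m=\{\pm m^{-1/2}\}^m$. Hoeffding's inequality then gives
$$\mathbb P\{|\langle u,w\rangle|>\delta|u|\}\le2e^{-\delta^2m/2}\qquad(u\in\mathbb R^m). \tag{4}$$

The next lemma changes a linear mapping near a subspace, at an arbitrarily small loss in the condition number.

**Lemma 5.** *Let $n\ge2$, $1\le\kappa'<\kappa$, and $0<\theta\le1$. There are $\delta,\mu>0$, depending only on $\kappa,\kappa',\theta$, with the following property. Let $M,M'$ be matrices of norm at most $\kappa'$ whose symmetric parts are at least $I$. Let $P$ be an orthogonal projection with $M'-M=(M'-M)P$. Then there is a mapping $G$ such that $G/\mu$ and $M/\mu$ are admissible and*
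$$G(z)=M'z\ \text{ if }|Pz|\ge\theta|z|,\qquad G(z)=Mz\ \text{ if }|Pz|\le\delta|z|. \tag{5}$$

*Proof.* Choose $\eta>0$ so small that $\mu:=1-2\eta\kappa'$ satisfies $\kappa'(1+2\eta)\le\kappa\mu$. Put $\delta=\theta e^{-1/\eta}$ and
$$\chi(z)=\min\Big\{1,\max\Big\{0,\,1+\eta\log\frac{|Pz|}{\theta|z|}\Big\}\Big\},$$
with $\chi(z)=0$ if $Pz=0$. The mapping $G(z)=Mz+\chi(z)(M'-M)z$ satisfies (5). It is continuous, and locally Lipschitz away from $0$.

The gradient of $\log(|Pz|/|z|)$ has squared norm $|Pz|^{-2}-|z|^{-2}$, and $|(M'-M)z|\le2\kappa'|Pz|$. So, almost everywhere, the Jacobian of $G$ differs from $(1-\chi)M+\chi M'$ by a matrix of norm at most $2\eta\kappa'$. Integration along almost every segment, together with continuity, shows that $G$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz. The same bounds hold for $M$. □

Whenever we use Lemma 5, all the resulting $F_j$ are tacitly divided by $\mu$.

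## 3. The Optimal Error Bound on Convex Sets

In this section we show that Lemma 3 cannot be improved at subexponential cost. The first step is to build a convex set on which two criteria force part of the solution to follow any prescribed curve.

Write $z=(u,v,h,s,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^3$, and let $G_u$ denote the first block of a mapping $G$. Fix $b,r>0$ and a continuous curve $\gamma=(\gamma_v,\gamma_h):[0,1]\to\mathbb R^m\times\mathbb R$. For $0<\varepsilon\le1$, put
$$Z_\varepsilon(u,\tau)=\Big(u,\ \gamma_v(\tau),\ \gamma_h(\tau),\ \varepsilon\tau,\ \varepsilon(\tau^2-1)-\varepsilon^2b\langle u,\gamma_v(\tau)\rangle\Big),$$
$$q_\varepsilon(\theta)=\varepsilon^{-2}(0,0,0,-2\theta,1).$$
Let $K_\varepsilon$ be the convex hull of the points $Z_\varepsilon(u,\tau)$ and $(0,0,\gamma_h(\tau),0,0)$, where $|u|\le r$ and $\tau\in[0,1]$. These sets are compact and uniformly bounded.

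**Lemma 6.** *Let $G$ be strongly monotone and Lipschitz. For $\theta\in[0,1]$, let $z_\varepsilon(\theta)$ solve the variational inequality for $G+q_\varepsilon(\theta)$ on $K_\varepsilon$. Let $u(\theta)$ solve the variational inequality on $\{|u|\le r\}$ for*
$$u\mapsto G_u(u,\gamma(\theta),0,0)-b\gamma_v(\theta). \tag{6}$$
*Then $z_\varepsilon(\theta)\to(u(\theta),\gamma(\theta),0,0)$ uniformly in $\theta$ as $\varepsilon\to0$.*

*Proof.* Write $z=z_\varepsilon(\theta)$ as a convex combination $\lambda_0z^0+\sum_i\lambda_iZ_\varepsilon(u_i,\tau_i)$, where $z^0=(0,0,h^0,0,0)$ and $h^0$ lies in the range of $\gamma_h$. We have $\langle q_\varepsilon(\theta),z^0\rangle=0$ and
$$\langle q_\varepsilon(\theta),Z_\varepsilon(u,\tau)\rangle=\varepsilon^{-1}\big((\tau-\theta)^2-\theta^2-1\big)-b\langle u,\gamma_v(\tau)\rangle .$$
Testing the variational inequality with $z'=Z_\varepsilon(u',\theta)$, where $|u'|\le r$, gives
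$$\frac1\varepsilon\Big(\lambda_0(1+\theta^2)+\sum_i\lambda_i(\tau_i-\theta)^2\Big)\le\langle G(z),z'-z\rangle-b\langle u',\gamma_v(\theta)\rangle+b\sum_i\lambda_i\langle u_i,\gamma_v(\tau_i)\rangle. \tag{7}$$
The right side is uniformly bounded. Since $\gamma$ is uniformly continuous, it follows that $\lambda_0\to0$ and $\sum_i\lambda_i|\gamma(\tau_i)-\gamma(\theta)|\to0$, uniformly in $\theta$.

Now let $\varepsilon\to0$ and $\theta\to\bar\theta$ along any sequence. Every limit point of $z$ has the form $(\bar u,\gamma(\bar\theta),0,0)$ with $|\bar u|\le r$. The left side of (7) is nonnegative, so in the limit
$$\langle G_u(\bar u,\gamma(\bar\theta),0,0)-b\gamma_v(\bar\theta),\,u'-\bar u\rangle\ge0\qquad(|u'|\le r).$$
Thus $\bar u=u(\bar\theta)$. Since $u(\cdot)$ is continuous and $[0,1]$ is compact, the convergence is uniform. □

The vector $q_\varepsilon(\theta)$ is affine in $\theta$. Hence the two criteria $G+q_\varepsilon(\theta_1)$ and $G+q_\varepsilon(\theta_2)$ have solution set $\{z_\varepsilon(\theta):\theta_1\le\theta\le\theta_2\}$.

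**Theorem 7.** *Let $p\ge2$.*

*(i) If $\rho\ge\rho_*$, one evaluation suffices for every $K$.*

*(ii) If $1<\rho<\rho_*$, then $e^{cn}\le N(n,p,\rho)\le e^{Cn}$ for all large $n$. The lower bound holds with a compact set $K$.*

*(iii) If $p\ge n/2$, the lower bound in (ii) also holds with a set $K$ defined by one convex quadratic inequality.*

*Proof.* Part (i) is Lemma 3.

*Upper bound in (ii).* Put $D_1=\kappa\sigma R$. If $D_1(x)=0$, return $0$. Otherwise, take an $\eta D_1(x)$-net $Y$ of the ball with center $x$ and radius $D_1(x)$, with at most $(1+2/\eta)^n$ points. Return $\min_{y\in Y}(|x-y|+D_1(y))$. This number is at least $d(x)$. A net point close to a nearest solution shows that it is at most $(1+\eta\rho_*(1+\rho_*))d(x)$. Choose $\eta$ small.

*Lower bound in (ii).* By repeating a criterion and, if necessary, adding a dummy coordinate, we may assume $p=2$ and $n=2m+3$ with $m\ge2$. Choose $\kappa'\in(1,\kappa)$ such that
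$$\beta:=\sqrt{\kappa'^2-1},\qquad \rho':=\kappa'+\beta>\rho.$$
Then $1/\rho'=\kappa'-\beta$. Put $r_1=\sqrt{1+\rho'^2}$.

Let $Jz=(-v,u,0,0,0)$. For a unit vector $w\in\mathbb R^m$, let $P_w$ project onto the span of $(w,0,0,0,0)$ and $(0,w,0,0,0)$. Define
$$M=I+\beta J,\qquad M_w=I+\beta J(I-2P_w).$$
Since $J$ commutes with $P_w$, each of these matrices is the identity plus a skew matrix of norm $\beta$. Both therefore have norm $\kappa'$. Let $G^w$ be given by Lemma 5 for $M,M_w,P_w$ and $\theta=1$. By (4) and (5), for $w$ uniform in $W_m$ and every $z$,
$$\mathbb P\{G^w(z)\ne Mz\}\le\mathbb P\{\langle u,w\rangle^2+\langle v,w\rangle^2>\delta^2|z|^2\}\le4e^{-\delta^2m/2}. \tag{8}$$

Take $b=\kappa'$, $r=2\kappa$, and $\gamma_h=0$. Let $\gamma_v$ be a curve on the unit sphere that visits every point of $W_m$. Let $K=K_\varepsilon$ and $x=0\in K$. The criteria are $G+q_\varepsilon(0)$ and $G+q_\varepsilon(1)$, with $G=M$ in the instance $F^0$ and $G=G^w$ in the instance $F^w$.

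For $G=M$, the mapping (6) is $u-(\beta+\kappa')\gamma_v(\theta)$. So $u(\theta)=\rho'\gamma_v(\theta)$ for all $\theta$, and Lemma 6 gives $d^0(0)\to r_1$.

For $G=G^w$, choose $\theta$ with $\gamma_v(\theta)=w$. The point $z_w=(w/\rho',w,0,0,0)$ lies in the range of $P_w$, where $G^w=I-\beta J$. Hence
$$G^w(z_w)=(\kappa'w,\ c_0w,\ 0,0,0),\qquad c_0:=1-\beta/\rho'. \tag{9}$$
Thus (6) vanishes at $w/\rho'$, and $\limsup_{\varepsilon\to0}d^w(0)\le|z_w|=r_1/\rho'$.

The set $W_m$ is finite, so one value of $\varepsilon$ gives $d^0(0)>\rho\,d^w(0)$ for all $w$. Lemma 4 and (8) show that the cost is at least $e^{\delta^2m/2}/12$.

*Part (iii).* Keep $M$, $G^w$, and $x=0$. Let $a_1,\dots,a_{m+1}$ be the vertices of a simplex containing the unit ball of $\mathbb R^m$. Put
$$K=\{z:|v|^2+\varepsilon t\le1\},\qquad F_j=G-\big(\kappa'a_j,\ (2\varepsilon^{-2}+c_0)a_j,\ 0,\ 0,\ \varepsilon^{-1}\big),$$
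and write $a=\sum_j\xi_ja_j$. For $G=G^w$ and $a=w$, formula (9) shows that $-F_\xi(z_w)$ is $\varepsilon^{-2}$ times the gradient of the constraint, which is active at $z_w$. Hence $d^w(0)\le r_1/\rho'$.

For $G=M$, consider a solution with $|z|\le r_1$ and multiplier $\nu\ge0$. It satisfies
$$u-\beta v=\kappa'a,\qquad v+\beta u+2\nu v=(2\varepsilon^{-2}+c_0)a,\qquad t+\nu\varepsilon=\varepsilon^{-1}.$$
The last equation gives $\nu=\varepsilon^{-2}(1+O(\varepsilon))>0$, so $|v|^2=1-\varepsilon t=1+O(\varepsilon)$. The second gives $a=v+O(\varepsilon)$, and the first gives $u=\rho'v+O(\varepsilon)$. The implied constants depend only on $\kappa$. Therefore $d^0(0)\ge r_1-O(\varepsilon)$, and Lemma 4 applies as before. □

With two criteria, the set $K_\varepsilon$ is complicated and the constant terms are large. In part (iii), the set is a paraboloid and $\varepsilon$ does not depend on $n$.

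The same construction settles the problem for constrained multiobjective optimization.

**Theorem 8.** *Let $p\ge2$, and restrict attention to admissible mappings of the form $F_j=\nabla f_j$. One evaluation gives the factor $\kappa$ for every $K$. For $1\le\rho<\kappa$ and large $n$, there is a compact convex set on which every $\rho$-estimator has cost at least $e^{cn}$, even if it also receives the values $f_j(z)$.*

*Proof.* The mapping $T_\xi(x)=\Pi_K(x-2F_\xi(x)/(\kappa+1))$ is a contraction with constant $\lambda=(\kappa-1)/(\kappa+1)$ and fixed point $x_\xi$. Hence $\min_\xi|x-T_\xi(x)|$ lies between $(1-\lambda)d(x)$ and $(1+\lambda)d(x)$. This gives the factor $\kappa$.

For the lower bound, keep the curve from Theorem 7 and take $b=r>1$. Let $U^0=\{|u|\le r\}$ and $U^w=\{u\in U^0:\langle u,w\rangle\le1\}$. Let $G$ be the gradient of
$$\tfrac12|z|^2+\tfrac{\kappa-1}2\operatorname{dist}(u,U)^2,$$
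with $U=U^0$ or $U=U^w$. These gradients are admissible. The two functions and their gradients agree at $z$ unless $\langle\Pi_{U^0}u,w\rangle>1$. That inequality implies $\langle u,w\rangle>|u|/r$, so (4) applies.

For $U^0$, we have $u(\theta)=r\gamma_v(\theta)$. For $U^w$ and $\gamma_v(\theta)=w$, we have $u(\theta)=\alpha w$ with $\alpha=(r+\kappa-1)/\kappa$, because $\Pi_{U^w}(\alpha w)=w$. The ratio $\sqrt{1+r^2}/\sqrt{1+\alpha^2}$ tends to $\kappa$ as $r\to\infty$. Fix $r$ so that it exceeds $\rho$, and apply Lemmas 6 and 4. □

## 4. A Hierarchy of Gap Functions on the Whole Space

Now let $K=\mathbb R^n$ and $p\ge2$. With the identity as weighting matrix, the gap function of [1] is $\psi(x)=\frac12\min_{\xi\in B}|F_\xi(x)|^2$. By (1),
$$|y-x_\xi|\le|F_\xi(y)|\le\kappa|y-x_\xi|, \tag{10}$$
so $\sqrt{2\psi}$ is a $\kappa$-estimator. We determine the cost of improving on it.

Translate so that $x=0$. Put
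$$X=\{\xi\in B:|F_\xi(0)|\le\kappa\},\qquad \|\zeta\|^2=\|\zeta\|_1^2+\kappa^{-2}|F_\zeta(0)|^2\quad(\zeta\in\mathbb R^p).$$

**Lemma 9.** *Suppose that $X\ne\emptyset$, $|a|\le1$, and $0<\varepsilon\le1$. With $O_{\kappa,\varepsilon}(\log p)$ evaluations, one can compute a list $Y(a)$ of $O_{\kappa,\varepsilon}(\log p)$ pairs $(\xi,y)\in X\times\mathbb R^n$ with the following properties. Every pair satisfies $|F_\xi(y)|\le\varepsilon$. For each $\xi^*\in X$, some pair satisfies*
$$\langle F_{\xi^*}(y),y-a\rangle\le\varepsilon. \tag{11}$$

*Proof.* The function $\Phi(\xi)=\sum_j\xi_j\log\xi_j+|F_\xi(0)|^2/(2\kappa^2)$ is $1$-strongly convex on $X$ for $\|\cdot\|$. Its oscillation on $X$ is at most $1+\log p$.

For $i=1,\dots,T$, let $\xi^i$ maximize $\eta\sum_{l<i}\ell_l-\Phi$ over $X$, where $\eta>0$ is chosen below. Starting from $0$, use (2) to find $y^i$ with $|F_{\xi^i}(y^i)|\le\varepsilon/(6\kappa)$. Since $|x_{\xi^i}|\le\kappa$, this takes $O_{\kappa,\varepsilon}(1)$ evaluations. Define the linear function $\ell_i(\zeta)=\langle F_\zeta(y^i),y^i-a\rangle$.

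We have $|y^i|\le2\kappa$ and $|y^i-a|\le3\kappa$. Therefore $\ell_i(\xi^i)\le\varepsilon/2$ and
$$|\ell_i(\zeta)|\le3\kappa\big(|F_\zeta(0)|+2\kappa^2\|\zeta\|_1\big)\le7\kappa^3\|\zeta\|.$$
The regret bound for following the regularized leader [13, Theorem 2.11] gives, for every $\xi^*\in X$,
$$\sum_{i\le T}\big(\ell_i(\xi^*)-\ell_i(\xi^i)\big)\le\frac{1+\log p}\eta+49\kappa^6\eta T .$$
With the best $\eta$ and $T=O(\kappa^6\varepsilon^{-2}\log p)$, the right side is at most $\varepsilon T/2$. Hence $\ell_i(\xi^*)\le\varepsilon$ for some $i$. □

**Theorem 10.** *Let $\rho>\sqrt\kappa$ and $k=\lfloor\kappa^2/(\rho-\sqrt\kappa)^2\rfloor$. Then*
$$N_0(p,\rho)\le C\,p^k(\log p)^{k+1}.$$

*Proof.* Choose $\Delta>0$ and $\varepsilon\in(0,1]$ such that
$$\rho_1:=\sqrt\kappa+\Delta+\varepsilon<\rho,\qquad \alpha:=\frac{\Delta-\varepsilon/\Delta}\kappa>0,\qquad (k+1)\alpha^2>1.$$
This is possible with $\Delta$ close to $\rho-\sqrt\kappa$ and $\varepsilon$ small. Note that $k\alpha^2\le1$.

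*Reduction to one scale.* Put $r_0=\min_{\xi\in B}|F_\xi(0)|$. Then $r_0/\kappa\le d(0)\le r_0$, and we may assume $r_0>0$. By (10), every pair $(\xi,y)\in B\times\mathbb R^n$ gives the upper bound $d(0)\le|y|+|F_\xi(y)|$.

Suppose that, for each given $t\ge r_0/\kappa$, we can produce a list of pairs in which one of these bounds is at most $\rho_1t$ whenever $d(0)\le t$. Run this procedure for $t=(\rho/\rho_1)^ir_0/\kappa$, $i=0,1,\dots$, until $t\ge r_0$, and return the least bound found. This is a $\rho$-estimator, and it uses at most $C$ runs.

Replacing $F_j(z)$ by $F_j(tz)/t$, we may take $t=1$. Then $X\ne\emptyset$. Call a pair *successful* if $|y|+|F_\xi(y)|\le\rho_1$.

*The search tree.* The root, at level $0$, is $a=0$. At each node $a$, evaluate the mappings at $a$ and compute $Y(a)$. If the level is $i<k$, form the vectors
$$g_j=2(y-a)-F_j(y)+F_j(a)\qquad\big((\xi,y)\in Y(a),\ 1\le j\le p\big).$$
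For each nonzero one, create a child by projecting $a+\alpha g_j/|g_j|$ onto the ball of radius $\alpha\sqrt{i+1}$ about $0$. All nodes have norm at most $1$, and the total cost is at most $Cp^k(\log p)^{k+1}$. The output list is the union of the lists $Y(a)$.

*Correctness.* Let $F_{\xi^*}(z^*)=0$ with $\xi^*\in B$ and $|z^*|\le1$. Then $\xi^*\in X$. Suppose that no pair is successful. Call a node $a$ at level $i$ *good* if $|z^*-a|^2\le1-i\alpha^2$. The root is good.

Let $a$ be good at level $i$, and choose $(\xi,y)\in Y(a)$ satisfying (11). Put $e=y-a$ and $h=z^*-a$. Since $|a|^2+|h|^2\le1$, we have $|a|+\sqrt{\kappa-1}\,|h|\le\sqrt\kappa$. Also $|y|>\sqrt\kappa+\Delta$, because the pair is not successful. Hence
$$|e|\ge\sqrt{\kappa-1}\,|h|+\Delta. \tag{12}$$
Write $F=F_{\xi^*}$. By (1) and (11),
$$\begin{aligned}\varepsilon&\ge\langle F(y),e-h\rangle+\langle F(a),h\rangle+\langle F(y)-F(a),h\rangle\\&\ge|e-h|^2-\kappa|h|^2+\langle F(y)-F(a),h\rangle\\&=|e|^2-(\kappa-1)|h|^2-\sum_j\xi_j^*\langle g_j,h\rangle.\end{aligned}$$
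By (12), some $j$ satisfies $\langle g_j,h\rangle\ge\Delta|e|-\varepsilon\ge\kappa\alpha|e|$. Expanding $|g_j|^2$ and using (1) gives $|g_j|\le\kappa|e|$. So $a'=a+\alpha g_j/|g_j|$ satisfies
$$|z^*-a'|^2\le|h|^2-\alpha^2\le1-\tau^2,\qquad\tau:=\alpha\sqrt{i+1}. \tag{13}$$
For $i=k$, this contradicts $(k+1)\alpha^2>1$.

For $i<k$, we show that the corresponding child is good. If $|a'|\le\tau$, this is (13). Otherwise, the child is $\lambda a'$ with $\lambda=\tau/|a'|<1$, and
$$\begin{aligned}|z^*-\lambda a'|^2&=\lambda|z^*-a'|^2+(1-\lambda)|z^*|^2-\lambda(1-\lambda)|a'|^2\\&\le1-\tau^2(\lambda+\lambda^{-1}-1)\le1-\tau^2 .\end{aligned}$$
Induction produces a good node at level $k$, which is impossible. □

All auxiliary problems in this algorithm are convex. The next theorem shows that the branching cannot be avoided.

**Theorem 11.** *If $1\le\rho\le\kappa/60$, then, for all large $p$,*
$$N_0(p,\rho)\ge c\,p^{(\kappa/(480\rho))^2}.$$
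*The lower bound holds in dimension $n=3p+1$.*

*Proof.* Put $k=\lfloor(\kappa/(60\rho))^2\rfloor\ge1$ and $\lambda=17\rho$, and let $p\ge64k$. Write $z=(s,u,v,y)\in\mathbb R\times(\mathbb R^p)^3$, and let $U$ be the unit ball of $\mathbb R^p$.

Given a closed convex cone $Q\subset\mathbb R\times\mathbb R^p$, put $(\nu_s,\nu_v)=(s,v)-\Pi_Q(s,v)$. For $a\in\mathbb R^p$, define
$$T_a(z)=\big(\langle a,u\rangle-1+\nu_s,\ \ v-sa,\ \ -u+\nu_v,\ \ \Pi_U(y)-a\big).$$
This is the sum of a constant, a skew linear mapping of norm $\sqrt{|a|^2+1}$, and a monotone nonexpansive mapping.

Let $F_j=I+\lambda T_{\sqrt k\,e_j}$, where $e_j$ is the $j$th coordinate vector. Its Lipschitz constant is at most $1+\lambda(\sqrt{k+1}+1)\le60\rho\sqrt k\le\kappa$, so $F_j$ is admissible. Moreover, $F_\xi=I+\lambda T_a$ with $a=\sqrt k\,\xi$.

*The far instance.* Take $Q=Q^0:=\{(s,v):|v|\le2s\}$, and let $z=-\lambda T_a(z)$ be any solution. If $|a|>2$, then $|y|=\lambda|a-\Pi_U(y)|\ge\lambda$. If $|a|\le2$, then $(1,a)\in Q^0$, while $(\nu_s,\nu_v)$ belongs to the polar cone. Therefore
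$$\langle T_a(z),(1,0,a,0)\rangle=-1+\nu_s+\langle\nu_v,a\rangle\le-1,$$
which gives $|z|\ge\lambda/\sqrt5$. Thus $d^0(0)\ge\lambda/\sqrt5$.

*The near instances.* Let $E$ be a uniformly random $k$-subset of $\{1,\dots,p\}$. Put $w=\mathbf 1_E/\sqrt k$, and take
$$Q=Q^w:=\{(s,v)\in Q^0:\langle v,w\rangle\le s/2\}.$$
The weight $\xi=\mathbf 1_E/k$ gives $a=w$. The projection of $(5,5w)$ onto $Q^w$ is $(6,3w)$, with remainder $(-1,2w)$. So $T_w$ vanishes at $z_0=(5,2w,5w,w)$.

By monotonicity, the solution $z=-\lambda T_w(z)$ satisfies $\langle z,z-z_0\rangle\le0$. Hence $d^w(0)\le|z_0|=\sqrt{55}$. Since $17>\sqrt{275}$, we obtain $d^0(0)>\rho\,d^w(0)$.

*Indistinguishability.* Let $(s',v')=\Pi_{Q^0}(s,v)$; the vector $v'$ is a nonnegative multiple of $v$. The two instances agree at $z$ unless $\langle v',w\rangle>s'/2\ge|v'|/4$, and this forces $\langle v,w\rangle>|v|/4$.

Normalize $|v|=1$, and put $A=\{j:v_j>1/(8\sqrt k)\}$. Then $A$ has fewer than $64k$ elements, and
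$$\langle v,w\rangle\le\tfrac18+\sqrt{\#(E\cap A)/k}.$$
A disagreement therefore requires $\#(E\cap A)\ge l:=\lfloor k/64\rfloor+1$. This has probability at most $\binom{64k}l(k/p)^l$. Finally, $l\ge(k+1)/64>(\kappa/(480\rho))^2$, and Lemma 4 applies. □

**Corollary 12.** *If $2\sqrt\kappa\le\rho\le\kappa/60$, then*
$$\frac1{480^2}\,\frac{\kappa^2}{\rho^2}\le\liminf_{p\to\infty}\frac{\log N_0(p,\rho)}{\log p}\le\limsup_{p\to\infty}\frac{\log N_0(p,\rho)}{\log p}\le4\,\frac{\kappa^2}{\rho^2}.$$

Theorem 11 also shows that an estimator of dimension-free cost $O(p^k)$, with $k\ge1$, has factor at least $\kappa/(480\sqrt k)$. Thus a polynomial budget of fixed degree improves the factor $\kappa$ of $\sqrt{2\psi}$ by at most a constant depending on that degree.

The restriction $\rho>\sqrt\kappa$ in Theorem 10 is also nearly necessary.

**Theorem 13.** *If $1<\rho<\kappa/\sqrt{\kappa+2}$, then $e^{cp}\le N_0(p,\rho)\le e^{Cp}$ for all large $p$.*

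*Proof.* For the upper bound, use the reduction to one scale from Theorem 10. The set $X$ has an $\eta$-net for $\|\cdot\|$ with at most $(1+3/\eta)^p$ points. Solve $F_\xi(y)=0$ approximately for each of them. If $|x_{\xi^*}|\le1$, then
$$|x_\xi-x_{\xi^*}|\le|F_{\xi-\xi^*}(x_{\xi^*})|\le2\kappa\|\xi-\xi^*\|,$$
so a small $\eta$ suffices.

For the lower bound, choose $\kappa'\in(2,\kappa)$ with $b:=\kappa'^2/(\kappa'+2)>\rho^2$. Write $z=(s,u)\in\mathbb R\times\mathbb R^{p-1}$, and let $M=2I$. For $w\in W_{p-1}$, let $M_w$ equal $2I$ on the orthogonal complement of $(1,0)$ and $(0,w)$. On the span of these two vectors, let it have the matrix
$$\begin{pmatrix}2&2\sqrt{b-1}\\0&b\end{pmatrix}.$$
Its symmetric part is at least $I$, and its norm is $(b+\sqrt{b^2+8b})/2=\kappa'$.

Apply Lemma 5, with $P$ the projection onto the line through $(0,w)$ and $\theta=\sqrt{1-1/b}$, to obtain $G^w$. Let $F_j=G-(2,a_j)$, where $a_1,\dots,a_p$ are the vertices of a simplex containing the ball of radius $\sqrt b$.

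For $G=M$, every solution has $s=1$, so $d^0(0)\ge1$. For $G=G^w$, the point $z=(1,\sqrt{b-1}\,w)/b$ satisfies $|Pz|=\theta|z|$ and $G^w(z)=(2,\sqrt{b-1}\,w)$. It is therefore a solution, and $d^w(0)\le|z|=b^{-1/2}$. Now use (4), (5), and Lemma 4. □

## 5. Stochastic Vector Variational Inequality

We return to a general set $K$ and let the mappings $F_j(\cdot,\omega)$ be random. They are assumed admissible for every $\omega$ and measurable in $\omega$, with $\mathbb E|F_j(0,\omega)|^2<\infty$. Let $d(x,\omega)$ be the distance to the solution set of scenario $\omega$. The root mean square error of a decision $x$ is
$$\mathcal E(x)=\big(\mathbb E\,d(x,\omega)^2\big)^{1/2}.$$
The ERM method replaces $d$ by a residual $D$ and minimizes $\Theta_D(x)=\mathbb E\,D(x,\omega)^2$. Call $\hat x\in K$ an *$\eta$-minimizer* if $\Theta_D(\hat x)\le(1+\eta)\inf_K\Theta_D$.

A residual that estimates distances poorly might still rank decisions well, so Theorem 7 does not by itself limit ERM. The following theorem does.

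**Theorem 14.** *(i) For $D=\kappa\sigma R$, every $\eta$-minimizer satisfies $\mathcal E(\hat x)\le\sqrt{1+\eta}\,\rho_*\inf_K\mathcal E$.*

*(ii) Let $1<\rho<\rho_*$, $\eta>0$, and $\Lambda\ge1$. There is $c>0$ such that the following holds for all large $n$. Let $D$ be a deterministic $\Lambda$-estimator for two criteria on closed convex subsets of $\mathbb R^n$, of cost at most $e^{cn}$. Then some stochastic VVI with two criteria, a compact set $K$, and finitely many scenarios has an $\eta$-minimizer with $\mathcal E(\hat x)>\rho\inf_K\mathcal E$.*

*Proof.* Part (i) follows from $\mathcal E^2\le\Theta_D\le\rho_*^2\mathcal E^2$.

For (ii), take $m,b,r,\rho',r_1,\delta,M,P_w,G^w$ as in the proof of Theorem 7(ii). Choose an integer $\ell$ with $\rho'\sqrt{1-1/\ell}>\rho$. Select $\ell$ disjoint blocks of $m'=\lfloor m/\ell\rfloor$ coordinates in $\mathbb R^m$. A scenario is a uniformly random pair $(i,w)$, where $i$ is a block and $w$ is an element of $W_{m'}$ placed in that block.

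Put $h_0=0$, $h_1=2(r_1+r_1/\delta)$, and $o_\iota=(0,0,h_\iota,0,0)$ for $\iota=0,1$. Choose disjoint closed intervals $I_1,\dots,I_\ell\subset[0,1]$ and a curve $\gamma$ with $|\gamma_v|\le1$ and $0\le\gamma_h\le h_1$, as follows. On $I_i$, the vector $\gamma_v$ is a unit vector supported in block $i$, and $\gamma$ visits $(w,h_0)$ and $(w,h_1)$ for every $w$ of that block. The set $K=K_\varepsilon$ contains $o_0$ and $o_1$. Its diameter is at most a constant $C_0$ independent of $n$ and $\varepsilon$.

In scenario $(i,w)$, the two criteria are $G+q_\varepsilon(\theta)$, with $\theta$ at the two endpoints of $I_i$. We compare three problems. The reference problem has $G=M$. Problem $\iota\in\{0,1\}$ has $G(z)=G^w(z-o_\iota)+o_\iota$. Since $Mo_\iota=o_\iota$, the latter equals $Mz$ whenever $|P_w(z-o_\iota)|\le\delta|z-o_\iota|$.

*The true errors.* We first work with the limiting solution sets given by Lemma 6. In the reference problem, every solution has the form $(\rho'v,v,h,0,0)$, where $v$ is a unit vector of block $i$. Let $x'$ be the $(u,v)$-part of $x$, and let $x_i'$ be its part in block $i$. The squared distance from $x$ to any such solution is at least
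$$r_1^2-2r_1|x_i'|+|x'|^2\ge r_1^2\big(1-|x_i'|^2/|x'|^2\big), \tag{14}$$
where the quotient is read as $0$ if $x'=0$. Averaging over $i$ gives $\mathcal E_{\rm ref}(x)\ge r_1\sqrt{1-1/\ell}$ for all $x$.

In problem $\iota$, the solutions with $|h-h_\iota|\ge r_1/\delta$ are those of the reference problem, by (5) and the uniqueness of the solution for (6). Suppose that the $h$-coordinate of $x$ is at distance at least $h_1/2$ from $h_\iota$. Then all other solutions are at distance at least $r_1$ from $x$, and (14) again gives $\mathcal E_\iota(x)\ge r_1\sqrt{1-1/\ell}$. On the other hand, (9) gives $\mathcal E_\iota(o_\iota)\le r_1/\rho'$.

We can therefore fix $\varepsilon>0$ so that $\mathcal E_{\rm ref}\ge1$ on $K$ and
$$\mathcal E_\iota(x)>\rho\inf_K\mathcal E_\iota\quad\text{whenever the $h$-coordinate of $x$ is at least $h_1/2$ away from $h_\iota$.} \tag{15}$$

*The ERM objectives.* For fixed $x\in K$ and $i$, the run of $D$ on the reference problem does not depend on $w$. By (8) in dimension $m'$, the run on problem $\iota$ is identical for all but a fraction $4e^{cn}e^{-\delta^2m'/2}$ of the vectors $w$. Since $0\le D\le\Lambda C_0$ on $K$, the corresponding objectives satisfy
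$$\sup_K|\Theta_\iota-\Theta_{\rm ref}|\le4\Lambda^2C_0^2\,e^{cn-\delta^2m'/2}.$$
For $c<\delta^2/(4\ell)$, this tends to $0$ as $n\to\infty$. Also $\Theta_{\rm ref}\ge\mathcal E_{\rm ref}^2\ge1$.

Hence, for large $n$, a sufficiently accurate minimizer $\hat x$ of $\Theta_{\rm ref}$ is an $\eta$-minimizer for both problems $0$ and $1$. Its $h$-coordinate is at least $h_1/2$ away from one of $h_0$ and $h_1$. For that problem, (15) gives the assertion. □
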